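# A Short Proof of the Lack of Normal Characterizations for Distance Operators on Infinite Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

A distance operator maps two sets $V$ and $W$ to the set of points of $W$ nearest to $V$. Extending work of Schlechta, Ben-Naim showed that certain families of these operators have no normal characterization, that is, none by a universally quantified condition applying the operator a fixed finite number of times. His result covers every family of distance operators that contains all those defined by metrics on a given infinite set. It also covers every family that contains all those defined by Hamming-respecting metrics, with infinite values allowed, on the valuations of countably infinitely many atoms.

We prove both statements by one short argument. Normal conditions are preserved by pointwise limits, and we exhibit a sequence of admissible operators whose limit is not a distance operator. Hence even infinitely many normal conditions cannot characterize these families. The argument uses the fact that nearest points need not exist. For families only required to contain the admissible operators for which they always exist, we give a separate short proof that there is no normal characterization.

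## 1 Introduction

A theory of belief revision says what an agent should believe after receiving information that may contradict her beliefs. The postulates of Alchourrón, Gärdenfors, and Makinson (1985) constrain the revisions of each belief set separately. Lehmann, Magidor, and Schlechta (2001) tie all these revisions together by a single distance between valuations: the agent keeps those models of the new information that are nearest to the models of her beliefs. The underlying operation on sets is called a *distance operator*.

For symmetric distances, and assuming that nearest points exist, Lehmann *et al.* characterized these operators by means of a loop condition of unbounded length. Schlechta (2004, Proposition 4.2.11) showed that finite universal conditions built from elementary set operations do not suffice. Ben-Naim (2006, Propositions 15 and 16) removed the restriction to elementary operations, and also treated distances respecting the Hamming distance. His two propositions are the subject of this paper. Turán and Yaggie (2014) later obtained a different non-characterizability result, for revision by partial orders, using finite model theory.

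Ben-Naim's proofs, the simplest we know of, use Schlechta's "Hamster Wheel". This is a circular arrangement of points whose size depends on the characterization to be refuted. An operator is altered at two places on the wheel, and a long case analysis shows that the result comes from a modified distance. The Hamming case requires a second wheel and a second analysis.

Our contribution is a proof of both propositions that needs no wheel and no counting. One counterexample serves for all characterizations. To see the idea, place points $u_1,u_2,\dots$ around a point $u_0$, with $u_i$ at distance $2+1/\max(k,i)$ from $u_0$. For every $k$, an infinite set of these points has no element nearest to $u_0$. In a given finite set, all elements are equally near once $k$ is large. So, in the limit, any two points are tied and yet no point is nearest, which no distance can achieve.

Empty results are permitted in Ben-Naim's statements, so this argument proves them in full. They are not permitted in the theorem of Lehmann *et al.* For this reason we add a version for operators whose results on non-empty sets are non-empty. That version is implicit in Ben-Naim's proofs, and for it we do use the wheel, with a much shorter verification.

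Section 2 recalls the definitions, and Section 3 discusses normal characterizations. Section 4 proves the impossibility results, and Section 5 concludes.

## 2 Background

### 2.1 Pseudo-distances

The definitions are those of Lehmann *et al.* (2001) and Ben-Naim (2006). We write $\infty$ for the cost $|\mathbb N|$, with $\infty+c=\infty$.

**Definition 1.** A *pseudo-distance* on a set $\mathcal V$ is a function $d$ from $\mathcal V\times\mathcal V$ to a non-empty set with a strict total order $\prec$. It is *symmetric* iff $d(v,w)=d(w,v)$ for all $v,w$. When the ordered set is $\mathbb R$, we call $d$

- *identity respecting* (IR) iff $d(v,w)=0$ exactly when $v=w$;
- *positive* iff $d(v,w)\ge 0$ for all $v,w$;
- *triangle-inequality respecting* (TIR) iff $d(v,x)\le d(v,w)+d(w,x)$ for all $v,w,x$.

The *liberal* versions of these three properties are the same conditions with $\mathbb R\cup\{\infty\}$ in place of $\mathbb R$.

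Let $\mathcal L$ be a propositional language with set of atoms $\mathcal A$. A *matrix* on $\mathcal L$ consists of a set $T$ of truth values, a non-empty proper subset of designated values, and a truth function for each connective. Its *valuations* are the maps from formulas to $T$ that respect the truth functions. We need only two facts: $T$ has at least two elements, and each map from $\mathcal A$ to $T$ extends to exactly one valuation.

**Definition 2.** For valuations $v,w$, put $h(v,w)=\{p\in\mathcal A: v(p)\ne w(p)\}$. A pseudo-distance $d$ on the valuations is *Hamming-inequality respecting* (HIR) iff $|h(v,w)|<|h(v,x)|$ always implies $d(v,w)\prec d(v,x)$.

### 2.2 Distance operators

**Definition 3.** For a pseudo-distance $d$ on $\mathcal V$ and $V,W\subseteq\mathcal V$, put
$$V|_dW=\{w\in W:\ \exists v\in V\ \ \forall v'\in V\ \ \forall w'\in W,\ \ d(v,w)\preceq d(v',w')\}.$$
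A binary operator on $\mathcal P(\mathcal V)$ is a *distance operator* iff it equals $|_d$ for some $d$. It is *consistency preserving* (CP) iff its result is non-empty whenever both arguments are.

Thus $V|_dW$ consists of the second coordinates of the pairs minimizing $d$ on $V\times W$. It is empty if no minimum is attained.

We work in either of two frameworks. Each provides a set $\mathcal V$ and a family $\mathcal N$ of *admissible* operators.

- **(A)** $\mathcal V$ is any infinite set. $\mathcal N$ consists of the operators $|_d$ with $d$ symmetric, IR, positive, and TIR.
- **(B)** $\mathcal V$ is the set of valuations of a matrix on a language with countably infinitely many atoms. $\mathcal N$ consists of the operators $|_d$ with $d$ symmetric, HIR, liberally IR, liberally positive, and liberally TIR.

## 3 Normal characterizations

**Definition 4** (Ben-Naim 2006). A *normal condition* is a pair $\langle n,\Phi\rangle$ with $n\ge1$ and $\Phi\subseteq\mathcal P(\mathcal V)^{3n}$. A binary operator $|$ on $\mathcal P(\mathcal V)$ *satisfies* it iff, for all $V_1,\dots,V_n,W_1,\dots,W_n\subseteq\mathcal V$,
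$$(V_1,\dots,V_n,\ W_1,\dots,W_n,\ V_1|W_1,\dots,V_n|W_n)\in\Phi .$$
It is a *normal characterization* of a family $\mathcal O$ iff the operators satisfying it are exactly the members of $\mathcal O$.

The following observation is immediate from the definition. The proofs of Schlechta and Ben-Naim rest on it too, and it is familiar in universal algebra as local closure.

> $(*)$ Suppose that on any $n$ pairs of arguments, $|$ agrees with some operator satisfying $\langle n,\Phi\rangle$. Then $|$ satisfies $\langle n,\Phi\rangle$.

## 4 Impossibility results

### 4.1 Breaking ties

We treat the two frameworks together. Let $b$ be the discrete metric in (A), with value $1$ on distinct points. In (B), let $b(v,w)=|h(v,w)|$. In both cases, $b$ is a metric with values in $\mathbb N\cup\{\infty\}$.

Fix distinct points $u_0,u_1,\dots$ whose mutual $b$-distances are equal and finite. In (A), any distinct points will do. In (B), list the atoms as $p_0,p_1,\dots$ and choose two truth values, called $0$ and $1$. Let $u_i$ give $1$ to $p_i$ and $0$ to all other atoms, so that the mutual distances are $2$.

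Let $B(V,W)$ be the set of pairs minimizing $b$ on $V\times W$. Call $(V,W)$ *proper* iff $V$ and $W$ are non-empty and this minimum is neither $0$ nor $\infty$.

Given a symmetric function $e:\mathcal V\times\mathcal V\to(0,1]$, define
$$d(v,v)=0,\qquad d(v,w)=b(v,w)+1+e(v,w)\quad\text{for }v\ne w,$$
and write $|^e$ for $|_d$. The next lemma says that $e$ only breaks the ties left by $b$. Securing the triangle inequality by keeping costs in a narrow range is a device already noted by Lehmann *et al.*

**Lemma 5.**

(a) The operator $|^e$ belongs to $\mathcal N$.

(b) If $(V,W)$ is not proper, then $V|^eW=V|_bW$.

(c) If $(V,W)$ is proper, then $V|^eW$ consists of the second coordinates of the pairs minimizing $e$ on $B(V,W)$.

*Proof.* The functions $b$ and $d$ vanish on the same pairs and are infinite on the same pairs. Elsewhere, $b+1<d\le b+2$. Since the finite values of $b$ are integers,
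$$b(v,w)<b(v',w')\quad\text{implies}\quad d(v,w)<d(v',w'). \tag{$\dagger$}$$

(a) Symmetry, identity respect, and positivity are clear, and $d$ is real-valued in (A). In (B), HIR follows from $(\dagger)$. The triangle inequality is trivial if two of $v,w,x$ coincide. Otherwise,
$$d(v,x)\le b(v,x)+2\le (b(v,w)+1)+(b(w,x)+1)\le d(v,w)+d(w,x).$$

(b) Both sides are $\emptyset$ if $V$ or $W$ is empty. They are $V\cap W$ if the minimum of $b$ is $0$, and $W$ if it is $\infty$.

(c) By $(\dagger)$, each pair in $B(V,W)$ is cheaper for $d$ than every pair of $V\times W$ outside $B(V,W)$. On $B(V,W)$, the difference $d-e$ is a finite constant. ∎

### 4.2 The main result

The first assertion below is Proposition 15 of Ben-Naim (2006) in framework (A), and his Proposition 16 in framework (B).

**Proposition 6.** In either framework, let $\mathcal O$ be a set of distance operators with $\mathcal N\subseteq\mathcal O$. Then $\mathcal O$ has no normal characterization. Moreover, no set of normal conditions, finite or infinite, is satisfied by exactly the members of $\mathcal O$.

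*Proof.* Put $\rho(u_i)=i$, and $\rho(v)=0$ for all other points $v$. For $k\ge 1$, let
$$e_k(v,w)=\frac1{\max(k,\rho(v),\rho(w))}.$$
Call $(V,W)$ *unbounded* iff it is proper and $\rho$ is unbounded on the points occurring in the pairs of $B(V,W)$. Define
$$V|W=\begin{cases}\emptyset&\text{if $(V,W)$ is unbounded,}\\ V|_bW&\text{otherwise.}\end{cases}$$
We make two claims.

**(1)** For each $(V,W)$, we have $V|^{e_k}W=V|W$ for all sufficiently large $k$.

**(2)** The operator $|$ is not a distance operator.

By (1), on any finitely many pairs of arguments, $|$ agrees with some $|^{e_k}$. That operator lies in $\mathcal O$ by Lemma 5(a). So, by $(*)$, $|$ satisfies every normal condition that holds throughout $\mathcal O$. But $|$ is not in $\mathcal O$, by (2). This gives both assertions.

*Proof of (1).* If $(V,W)$ is not proper, apply Lemma 5(b). For proper pairs we apply Lemma 5(c). If $(V,W)$ is unbounded, then on $B(V,W)$ every $e_k$ is strictly positive with infimum $0$. It has no minimum there, so $V|^{e_k}W=\emptyset$. Otherwise, $e_k$ is constantly $1/k$ on $B(V,W)$ for all large $k$, and then $V|^{e_k}W=V|_bW$.

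*Proof of (2).* Suppose that $|$ equals $|_g$ for some pseudo-distance $g$, and let $U=\{u_1,u_2,\dots\}$. For all $i,j\ge1$, we have $\{u_0\}|\{u_i,u_j\}=\{u_i,u_j\}$, so $g(u_0,u_i)=g(u_0,u_j)$. Hence $\{u_0\}|_gU=U$. But $B(\{u_0\},U)=\{u_0\}\times U$, so $(\{u_0\},U)$ is unbounded and $\{u_0\}|U=\emptyset$. This is a contradiction. ∎

### 4.3 Consistency preserving operators

The proof of Ben-Naim's two propositions is now complete. The operators $|^{e_k}$ are not CP, however, so Proposition 6 says nothing about families of CP operators. The following supplement covers them.

Its configuration is the Hamster Wheel of Schlechta, as adapted by Ben-Naim. We shorten the verification by using Lemma 5 and taking a vote among the rotations of a single cost function. The vote is the near-unanimity argument of Baker and Pixley (1975).

**Proposition 7.** In either framework, let $\mathcal O$ be a set of distance operators containing all CP members of $\mathcal N$. Then $\mathcal O$ has no normal characterization.

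*Proof.* Suppose $\langle n,\Phi\rangle$ is one, and let $m=n+3$. Among the points $u_0,u_1,\dots$, choose $2m$ distinct ones $v_i,w_i$, indexed by $i\in\mathbb Z/m\mathbb Z$. Call a pair $(x,y)$

- a *rung of index $i$* if $\{x,y\}=\{v_i,w_i\}$;
- a *diagonal* if $\{x,y\}=\{v_i,w_{i\pm1}\}$ for some $i$;
- *plain* in all other cases.

For $r\in\mathbb Z/m\mathbb Z$, let $f_r$ be $1/3$ on plain pairs and $1$ on diagonals. On rungs, let it take a value in $(1/3,1)$ that depends only on the index and increases strictly along $r,r+1,\dots,r+m-1$. Thus index $i$ is cheaper than index $i+1$ unless $r=i+1$.

As $f_r$ takes finitely many values, Lemma 5 shows that $|^{f_r}$ is a CP member of $\mathcal N$. We claim:

**(1)** For each $(V,W)$, at least $m-1$ of the $m$ results $V|^{f_r}W$ coincide.

Let $V|W$ be this common result. We claim further:

**(2)** The operator $|$ is not a distance operator.

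On each pair of arguments, at most one $|^{f_r}$ disagrees with $|$. Since $m>n$, on any $n$ pairs some $|^{f_r}$ agrees with $|$. By $(*)$, the operator $|$ belongs to $\mathcal O$, which contradicts (2).

*Proof of (1).* By Lemma 5, the result is independent of $r$ unless $(V,W)$ is proper and $B(V,W)$ contains a rung but no plain pair. In that case, the minimizers of $f_r$ are the cheapest rungs in $B(V,W)$.

Let $(x,y)$ and $(x',y')$ be rungs in $B(V,W)$ with indices $i\neq j$. Then $b(x,y')=b(x,y)$, so $(x,y')\in B(V,W)$. This pair is neither plain nor a rung. So it is a diagonal, and $j=i\pm1$. As $m\ge4$, the indices of all rungs in $B(V,W)$ therefore lie in a single set $\{i,i+1\}$. The cheapest rungs are then the same for all $r\ne i+1$.

*Proof of (2).* Suppose that $|$ equals $|_g$. For each $i$, Lemma 5(c), applied with any $r\ne i+1$, gives
$$\{v_{i+1}\}|\{w_i,w_{i+1}\}=\{w_{i+1}\},\qquad \{v_i,v_{i+1}\}|\{w_i,w_{i+1}\}=\{w_i\}.$$
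The first equation yields $g(v_{i+1},w_{i+1})\prec g(v_{i+1},w_i)$. So the minimum in the second is attained at $(v_i,w_i)$, and it is not attained at $(v_{i+1},w_{i+1})$. Hence $g(v_i,w_i)\prec g(v_{i+1},w_{i+1})$ for every $i\in\mathbb Z/m\mathbb Z$, which is impossible. ∎

## 5 Conclusion

In both of Ben-Naim's frameworks, a family of distance operators containing $\mathcal N$ is not closed under pointwise limits. This alone proves his impossibility results, and it also rules out characterizations by infinitely many normal conditions.

There is no conflict with the loop condition, which is such an infinite set of conditions, because Lehmann *et al.* assume that results are non-empty. Under that assumption the relevant statement is Proposition 7, which rules out a single normal condition.

Like Ben-Naim's results, ours concern operators on sets of valuations. We make no claim about the corresponding revision operators on sets of formulas.

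## References

Alchourrón, C. E.; Gärdenfors, P.; and Makinson, D. 1985. On the logic of theory change: Partial meet contraction and revision functions. *Journal of Symbolic Logic* 50(2):510–530.

Baker, K. A., and Pixley, A. F. 1975. Polynomial interpolation and the Chinese remainder theorem for algebraic systems. *Mathematische Zeitschrift* 143:165–174.

Ben-Naim, J. 2006. Lack of finite characterizations for the distance-based revision. arXiv:cs/0606082.

Lehmann, D.; Magidor, M.; and Schlechta, K. 2001. Distance semantics for belief revision. *Journal of Symbolic Logic* 66(1):295–317. arXiv:cs/0202025.

Schlechta, K. 2004. *Coherent Systems*. Elsevier. (Cited as described in Ben-Naim 2006.)

Turán, G., and Yaggie, J. 2014. Non-characterizability of belief revision: An application of finite model theory. arXiv:1403.6512.
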